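# Likelihood is Hard on Doubleton Data, Where Parsimony is Easy

Claude

*Autonomous unpublished manuscript*

## Abstract

Addario-Berry, Chor, Hallett, Lagergren, Panconesi and Wareham proved that ancestral maximum likelihood (AML) is NP-hard, using binary sequences with at most two 1s each. Their proof, like the later ones for maximum likelihood (ML), works with data on which maximum parsimony (MP) is already hard.

We determine how sparse the data can be before AML becomes easy. In the two-state symmetric model, fix a bound $w$ on the number of 1s in each sequence and a bound $c$ on the number of 1s at each site. Then AML is NP-hard if $w\ge2$ and $c\ge3$, or if $w\ge12$ and $c\ge2$. It is solvable in polynomial time in every other case. For $c=2$, MP is a matching problem, so this hardness is not inherited from parsimony.

We also prove that ML is NP-hard for $w=9$ and $c=2$, where both MP and AML are polynomial. The two hardness results for $c=2$ hold even for approximating the likelihood within a factor $\exp(\delta n)$, where $n$ is the number of taxa and $\delta>0$ is a constant.

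## 1 Introduction

### 1.1 Background

Addario-Berry *et al.* [1] start from two informal observations: likelihood seems harder to optimize than parsimony, and AML is intermediate between MP and ML. They prove AML hard with the instances that Day, Johnson and Sankoff [5] had built for MP. The main obstacle is the concavity of the entropy function, $H(2p)<2H(p)$, which they neutralize by blowing up the underlying graph.

Chor and Tuller [4] and Roch [10] later proved that ML is NP-hard. These reductions also make likelihood imitate parsimony, building on Tuffley and Steel [11]. For AML there are now constant-factor approximations of the log-likelihood [3, 8] and a constant-factor hardness bound [8]. Recently Foroughmand-Araabi and Goliaei [7] showed that fitting ML edge probabilities on a *given* tree admits no FPTAS unless RP = NP.

The reductions of [1, 4, 10] cannot tell us whether the search for a tree is harder under likelihood than under parsimony. We are not aware of an earlier class of two-state data that separates these problems. Here we separate all three by pushing the sparsity of the instances in [1] as far as it will go.

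Let $\mathcal S(w,c)$ be the class of inputs with at most $w$ ones in each sequence and at most $c$ ones at each site. We call inputs with $c=2$ *doubleton data*. In the following table $w$ and $c$ are fixed, and the bold entries are new.

| Class | MP | AML | ML |
|---|---|---|---|
| $c=2,\ w\le 8$ | polynomial | **polynomial** | not settled here |
| $c=2,\ 9\le w\le 11$ | polynomial | **polynomial** | **NP-hard** |
| $c=2,\ w\ge 12$ | polynomial | **NP-hard** | **NP-hard** |
| $c\ge 3,\ w\ge 2$ | NP-hard | NP-hard | NP-hard |

The last row follows from known arguments, which we recall at the end of Section 4.

Our AML reduction uses the concavity that [1] had to neutralize. On doubleton data, parsimony sees only which *pairs* of taxa are siblings. Likelihood also rewards placing changes on edges that already carry many, and this makes *triples* of taxa interact. The interaction can encode MAX CUT once $(d+1)^{d+1}/d^{\,d}$ exceeds $27$, where $d=w-2$. This first happens at $w=12$. Below that value, we show that all the remaining interactions can be absorbed into a weighted matching problem.

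### 1.2 Definitions

The input is a set of $n$ distinct binary sequences (*taxa*) of length $k$. Trees are unrooted, and their leaves are the taxa. We use the Neyman two-state model: the root state is uniform, and each edge $e$ changes the state with probability $p_e\in[0,1/2]$. We drop the constant root factor. Logarithms and entropies are natural. Put
$$h(d)=k\,H\bigl(\min\{d/k,\,1/2\}\bigr).$$
Optimizing each $p_e$ as in [1] gives the following form of AML.

> **ANCESTRAL MAXIMUM LIKELIHOOD**
> **Input:** $n$ binary sequences of length $k$.
> **Goal:** Choose a tree and sequences for its internal vertices so as to minimize the cost $\sum_e h(d_e)$. Here the *load* $d_e$ is the Hamming distance across $e$.

MP minimizes $\sum_e d_e$ instead.

A *history* of a site assigns states to all vertices, in agreement with the leaves. We identify it with the set of edges on which the state changes.

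> **MAXIMUM LIKELIHOOD**
> **Input:** $n$ binary sequences of length $k$.
> **Goal:** Choose a tree and edge probabilities so as to minimize the cost $-\sum_s\ln f_s$, where
> $$f_s=\sum_{\text{histories }C\text{ of site }s}\ \prod_{e\in C}p_e\prod_{e\notin C}(1-p_e).$$

In both problems the cost is a negative log-likelihood. An additive error in the cost is therefore a multiplicative error in the likelihood.

The function $h$ is nondecreasing, concave and subadditive. On $[0,k/2]$ it is strictly increasing and strictly concave. In all three problems an optimal tree may be taken to be binary: suppress vertices of degree two, and resolve the others with edges that carry no change.

Throughout, constants in $O(\cdot)$ depend only on $w$, and we assume that $n\ge6$ and that $k$ exceeds a suitable constant $k_0(w)$. This does not restrict our AML algorithm. Only finitely many inputs have $k\le k_0$. Inputs with $n\le5$ have at most $5w$ nonzero sites and can be solved exhaustively. For bounded $d$ we have
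$$h(d)=h_0(d)+O(1/k),\qquad\text{where } h_0(d)=d(\ln k+1)-d\ln d. \tag{1}$$

**Fact 1:** If each taxon has at most $w$ ones, then every load in an optimal binary AML tree is at most $2w$.

Indeed, an edge of larger load could be deleted and replaced by a cheaper edge between two taxa, one from each side. A taxon that becomes internal receives a new leaf at no cost.

The displayed problems in [1] allow $p_e\in[0,1]$, so that an edge costs $h(\min\{d_e,k-d_e\})$. This makes no difference to our AML results. In that version the same exchange gives $\min\{d_e,k-d_e\}\le2w$. Every vertex is within $\log_2n=O(\ln k)$ edges of a leaf, so every label is within distance $O(\ln k)$ of $0^k$ or $1^k$. Complementing the labels near $1^k$ preserves the cost and makes all loads smaller than $k/2$. Hence the two optima coincide.

## 2 Canonical Trees for Doubleton Data

In this section the input belongs to $\mathcal S(w,2)$. We begin with parsimony, and then show that both likelihood problems reduce to partitioning the taxa into groups of at most three.

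**Definition 1:** The *weight* $W_u$ of a taxon $u$ is its number of ones. A site is named by the set of taxa that have a 1 there. The *multiplicity* $m_{uv}$ is the number of sites $\{u,v\}$, and $u,v$ are *neighbours* if $m_{uv}\ge1$.

In a binary tree, a *clade* is the set of leaves on one side of an edge, called its *top edge*. A *cherry* is a clade of size two. A *block* is a maximal clade of size at most three.

Since $n\ge6$, two intersecting clades of size at most three are nested. The blocks therefore partition the taxa. Each block is a *single* $u$, a *pair* $(v,x)$, or a *triple* $(u,(v,x))$ with cherry $\{v,x\}$.

**Lemma 1:** In a binary tree, the histories with the fewest changes are as follows.

1. An all-zero site has the empty history. A site that is a clade has the history consisting of its top edge.
2. Any other site $\{u,v\}$ has the history consisting of the pendant edges of $u$ and $v$. It has one further shortest history exactly when the vertices adjacent to $u$ and to $v$ are adjacent to each other. That history consists of the two remaining edges leaving these two vertices.

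**Proof:** The first part is immediate. In the second part at least two changes are needed. Deleting two edges leaves three components with alternating states, and each component contains a leaf.

If the outer components have state 1, their leaf sets are $\{u\}$ and $\{v\}$. Otherwise the middle component has leaf set $\{u,v\}$. Together with the deleted edges it forms a binary tree with four ends. Since $\{u,v\}$ is not a cherry, this is the stated configuration. ■

We call the further history in part 2 *alternative*, and the other listed histories *standard*. Suppose $\{u,v\}$ has an alternative history. If $v$ lies in a cherry $\{v,x\}$, then $(u,(v,x))$ is a block, and the alternative history uses its top edge and the pendant edge of $x$. If neither $u$ nor $v$ lies in a cherry, we call the site *loose*.

We record an elementary consequence, for which we claim no novelty.

**Corollary 1:** MP is solvable in polynomial time on doubleton data.

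**Proof:** A binary tree has parsimony score $\sum_uW_u-\sum_{\text{cherries }vx}m_{vx}$. Its cherries form a matching, and every matching is contained in the set of cherries of some tree. So it suffices to find a maximum weight matching [6]. ■

**Definition 2:** A *plan* is a partition of the taxa into singles, pairs and triples, with a designated cherry in each triple. Its *canonical tree* joins the top edges of all these blocks at one central vertex. For a triple $(u,(v,x))$ we always write
$$m=m_{vx},\qquad a=m_{uv},\qquad b=m_{ux},$$
$$U=W_u-a-b,\qquad V=W_v-m-a,\qquad X=W_x-m-b.$$
The *AML cost* of a plan is the sum of the costs of its blocks:
$$\operatorname{cost}(u)=h(W_u),\qquad \operatorname{cost}(v,x)=h(m)+h(W_v-m)+h(W_x-m),$$
$$\operatorname{cost}(u,(v,x))=h(m)+\min_{\substack{0\le i\le a\\0\le j\le b}}\bigl[h(i+j)+h(U+a+b-i-j)+h(V+a-i+j)+h(X+b+i-j)\bigr]. \tag{2}$$

These are the costs in the canonical tree when all sites use standard histories, except that in a triple $i$ of the sites $\{u,v\}$ and $j$ of the sites $\{u,x\}$ use alternative ones.

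Define the *gain* of a cherry and the *bonus* for attaching $u$ to it by
$$g(vx)=\operatorname{cost}(v)+\operatorname{cost}(x)-\operatorname{cost}(v,x),$$
$$\beta(u;vx)=\operatorname{cost}(u)+\operatorname{cost}(v,x)-\operatorname{cost}(u,(v,x)).$$
The *saving* of a plan is the sum of its gains and bonuses, so its cost is $\sum_u\operatorname{cost}(u)$ minus its saving. The sum of the loads in (2) does not depend on $i$ and $j$. Hence (1) gives
$$g(vx)=m_{vx}\ln k+O(1),\qquad 0\le\beta(u;vx)=O(1). \tag{3}$$

**Fact 2:** Suppose that $q$ doubleton sites involve only taxa outside the cherries of a plan. Then some plan is cheaper by at least $\frac{q}{2w}(\ln k-O(1))$.

To see this, greedily choose at least $q/(2w)$ of these sites with disjoint supports. Remove their taxa from any triples, make each support a pair, and apply (3).

**Lemma 2:** The optimal AML cost equals the minimum AML cost of a plan.

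**Proof:** Every plan is realized by its canonical tree. Conversely, take an optimal labelled binary tree. By Fact 1 and (1), removing one change from an edge saves at least $\ln k-O(1)$. Inserting a change costs at most $h(1)\le\ln k+1$.

Shortest histories have at most two changes. Replacing any longer history by a shortest one would therefore lower the cost, so all histories are shortest.

Let there be $q$ loose sites. Give them their standard histories, doing all removals before all insertions. The cost increases by at most $O(q)$. It is now at least the cost of the plan formed by the blocks of the tree. By Fact 2, another plan recovers the increase. ■

We next prove the analogue for ML. For a polynomial $P$ with nonnegative coefficients, put
$$\mu(P)=\max_{t\ge0}\ P(t)\exp\Bigl(-\sum_e t_e\Bigr).$$
This functional is monotone and subadditive, and it is multiplicative on polynomials in disjoint variables. For $P\neq0$, differentiation shows that each coordinate $t_e$ of a maximizer is at most $\deg_{t_e}P$. We also have
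$$\tfrac13\,\mu(P)\le\mu(t_eP)\le(1+\deg_{t_e}P)\,\mu(P). \tag{4}$$
For the left inequality, increase $t_e$ by 1 at a maximizer for $P$. For the right inequality, apply the coordinate bound to $t_eP$.

**Definition 3:** Give each edge of a block a variable. We write $t_u$ for the pendant edge of $u$, $t_y$ for the top edge of the cherry, and $t_r$ for the top edge of a triple. The polynomials of a single, a pair and a triple are
$$t_u^{W_u},\qquad t_y^m\,t_v^{W_v-m}\,t_x^{W_x-m},\qquad t_y^m\,Q,$$
respectively, where
$$Q=t_u^U\,t_v^V\,t_x^X\,(t_ut_v+t_rt_x)^a\,(t_ut_x+t_rt_v)^b.$$
The *ML cost* of a block with polynomial $P$ is $(\deg P)\ln k-\ln\mu(P)$. The ML cost of a plan is the sum over its blocks.

Singles and pairs have the same costs as before, with $h_0$ in place of $h$. The ML bonus of a triple is $\ln\bigl(\mu(Q)/\mu(Q|_{t_r=0})\bigr)$. Thus (3) and Fact 2 hold for ML costs too.

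Padding with constant sites, and the resulting bound on the edge probabilities, come from [10, 11]. We need a finer estimate than the leading parsimony term obtained there.

**Lemma 3:** If $k\ge n^8$, the optimal ML cost differs from the minimum ML cost of a plan by $o(1)$, uniformly as $n\to\infty$.

**Proof:** Given a plan, take its canonical tree and set $p_e=t_e/k$, where $t$ consists of maximizers for the block polynomials. Keep only the standard histories and the alternative histories within triples. The product over sites of the sums of their monomials is exactly the product of the block polynomials. Since $(1-t_e/k)^k=\exp(-t_e-O(1/k))$, the tree costs at most the cost of the plan plus $O(n/k)$.

Conversely, take an optimal binary tree with optimal probabilities. By the first part its cost is $O(n\ln k)$. Let $N\le wn$ be the number of nonzero sites.

Two leaves separated by an edge $e$ disagree with probability at least $p_e$, so an all-zero site has $f_s\le1-p_e$. Every site has $f_s\le1$. Hence $(k-N)p_e=O(n\ln k)$, and
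$$\sigma:=\sum_ep_e=O(n^2\ln k/k).$$

Put $t_e=kp_e$. The histories of a site with more than $\ell$ changes have total weight at most $\sum_{j>\ell}\sigma^j\le2\sigma^{\ell+1}$. A nonempty history of an all-zero site has at least three changes. The all-zero sites together therefore contribute a factor of at most
$$\bigl(\exp(-\sigma)+2\sigma^3\bigr)^{k-N}=\exp\Bigl(-\sum_et_e+o(1)\Bigr).$$

For a nonzero site $s$, let $\ell_s\le2$ be the size of its shortest histories, and let $A_s(t)$ be the sum of their monomials. Then
$$f_s\le k^{-\ell_s}\bigl(A_s(t)+\eta\bigr),\qquad\text{where }\eta=O(n^6\ln^3k/k).$$
By (4), $\mu((A_s+\eta)P)\le(1+9\eta)\,\mu(A_sP)$ for every $P$. Since $N\eta=o(1)$, the cost of the tree is at least
$$\sum_s\ell_s\ln k-\ln\mu\Bigl(\prod_sA_s\Bigr)-o(1). \tag{5}$$

By Lemma 1, an edge in a shortest history of $s$ has an endpoint adjacent to a leaf of $s$. Each variable therefore has degree at most $4w$ in $\prod_sA_s$. By (4), replacing $A_s$ by its standard monomial lowers $\ln\mu$ by at most $O(1)$.

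Make this replacement for each of the $q$ loose sites. The product becomes the product of the block polynomials of the tree. So (5) is at least the cost of the corresponding plan minus $O(q)+o(1)$. Fact 2 again recovers the $O(q)$ term. ■

## 3 The Hardness of Likelihood on Doubleton Data

We use the APX-hardness results of Alimonti and Kann [2] in the following form.

**Fact 3:** There is $\delta_0>0$ such that, for graphs with $\nu$ vertices and maximum degree three, it is NP-hard to approximate the size of a maximum cut within additive error $\delta_0\nu$. The same holds for the size of a minimum vertex cover.

The construction is the same for both criteria. We take $w=12$ for AML and $w=9$ for ML.

**Definition 4:** Let $\Gamma$ be a graph with $\nu$ vertices, edge set $E$ and maximum degree three. Number the edges at each vertex with distinct indices from $\{1,2,3\}$. For each vertex create a *ring* of twelve taxa, in the cyclic order
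$$x_1,\ v_1,\ y_1,\ v'_1,\ x_2,\ v_2,\ y_2,\ v'_2,\ x_3,\ v_3,\ y_3,\ v'_3 .$$
The $x_i$ are *heavy*, the $y_i$ are *light*, and the $v_i,v'_i$ are *connectors*. The sites are as follows.

- Each two consecutive taxa of a ring share two sites.
- Each heavy taxon has $w-4$ singleton sites.
- For each edge of $\Gamma$, with indices $i$ and $j$ at its two ends, there are two further taxa called *links*. The first shares one site with $v_i$ in the first ring and one with $v_j$ in the second. The other link does the same with $v'_i$ and $v'_j$.

For ML, we append all-zero sites until $k=n^8$. For AML we append none.

Heavy taxa have weight $w$, light taxa have weight 4, and links have weight 2. A connector has weight 5 if it has a link, and weight 4 otherwise. The instance lies in $\mathcal S(w,2)$, and $12\nu\le n\le15\nu$.

**Lemma 4:** Let $v$ be a connector with link $u$, and let $x$ be next to $v$ in its ring. Under either criterion, $\beta(u;vx)=0$ if $x$ is light. If $x$ is heavy, then $\beta(u;vx)$ has a common value $\beta_0>1/20$.

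**Proof:** Here $m=2$, $a=1$, $b=0$, $U=1$ and $V=2$. We have $X=2$ if $x$ is light and $X=w-2$ if $x$ is heavy.

For AML, the alternative history changes the four loads in the bracket of (2) from $(0,2,3,X)$ to $(1,1,2,X+1)$. By (1) this saves
$$\ln\frac{(X+1)^{X+1}}{27\,X^X}+O(1/k).$$
The fraction is $1/4$ for $X=2$ and $1.0567\ldots$ for $X=10$.

For ML we have $Q=t_ut_v^2t_x^X(t_ut_v+t_rt_x)$. At a maximizer $t_u,t_v,t_x$ are positive. Suppose that $t_r>0$ as well, and put $\theta=t_ut_v/(t_ut_v+t_rt_x)\in(0,1)$. Stationarity gives
$$t_u=1+\theta,\qquad t_v=2+\theta,\qquad t_x=X+1-\theta,\qquad t_r=1-\theta.$$
Substituting these into the definition of $\theta$ yields
$$2\theta^2-(X-2)\theta+2=0.$$
For $X=2$ there is no solution, so $t_r=0$ and the bonus is zero. For $X=7$ the only solution in $(0,1)$ is $\theta=1/2$. The value at this point, divided by $\mu(Q|_{t_r=0})$, is
$$\frac{(3/2)(5/2)^2(15/2)^8}{2^2\,3^3\,7^7}=1.0552\ldots$$
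Both heavy ratios exceed $\exp(1/20)=1.0512\ldots$ ■

**Lemma 5:** Under either criterion, the minimum cost of a plan is
$$C_0-\beta_0\bigl(|E|+\operatorname{maxcut}(\Gamma)\bigr).$$
Here $C_0$ is the cost of the plan that has the pairs $(x_i,v_i)$ and $(y_i,v_i')$ in every ring and leaves all links single.

**Proof:** We first show that the cherries of an optimal plan match every ring perfectly along its cycle. A cherry of positive multiplicity that meets a ring contains one of its six connectors. The multiplicities of these cherries therefore sum to at most 12, with equality only for such a perfect matching.

If the sum is smaller, dissolve all cherries meeting the ring, together with their triples. Remove the ring's taxa from any other triples, and install a perfect matching. Only $O(1)$ blocks change, so by (3) this saves at least $\ln k-O(1)>0$.

A ring has two perfect matchings. In state $+$, the $v_i$ have heavy partners and the $v_i'$ have light partners. In state $-$ the reverse holds. The two states have the same total gain, because in both every ring taxon lies in a cherry of multiplicity two.

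Only the links remain to be placed. Links share no sites with each other, so pairing them gains nothing. Attaching a link to a cherry with which it shares no site gives no bonus. By Lemma 4, a link can earn $\beta_0$ if at least one of its two connectors has a heavy partner, and otherwise earns nothing. No two links compete for a cherry.

Of the two links of an edge of $\Gamma$, both earn the bonus if the two rings are in different states. Exactly one earns it if they are in the same state. Maximizing over the states proves the formula. ■

The numbers $C_0$ and $\beta_0$ can be computed to inverse-polynomial accuracy in polynomial time. Lemmas 2, 3 and 5, together with Fact 3 and $n\le15\nu$, give our hardness results.

**Theorem 1:** There is $\delta>0$ such that it is NP-hard to approximate the optimal cost within additive error $\delta n$

1. for AML on $\mathcal S(12,2)$, even with $k=O(n)$ and no constant sites, and
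2. for ML on $\mathcal S(9,2)$, with $k=n^8$.

The order of this error is best possible. By (3), the pairs of a maximum weight matching for the multiplicities form a plan whose cost is within $O(n)$ of the minimum.

## 4 The Tractability of Ancestral Likelihood Below Weight Twelve

In this section the input belongs to $\mathcal S(11,2)$ and all costs are AML costs. Triples can still be profitable, so optimizing over pairs alone does not suffice. We show that only two kinds of triple matter, and that a matching can simulate both.

Put
$$\Delta_a(y)=h(a)+h(y)-h(a+y).$$
This is symmetric in $a$ and $y$, and it vanishes if either is zero. For bounded positive arguments it is strictly increasing in each. By (1),
$$\Delta_a(y)=\ln R_a(y)+O(1/k),\qquad\text{where } R_a(y)=\frac{(a+y)^{a+y}}{a^a\,y^y}.$$
Direct calculation gives
$$R_1(9)<26<R_1(1)R_1(2),\qquad R_2(8)<150<R_2(1)R_2(3),\qquad R_3(7)<450<R_3(1)R_3(3).$$
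The three products are $27$, $195.3\ldots$ and $606.8\ldots$ Therefore
$$\Delta_a(10-a)<\Delta_a(1)+\Delta_a(\min\{a+1,3\})\qquad\text{for }a=1,2,3. \tag{6}$$

By concavity, the minimum in (2) is attained at a corner $(i,j)\in\{0,a\}\times\{0,b\}$. Relative to $(0,0)$, the corner $(a,0)$ saves
$$\Delta_a(X+b)-\Delta_a(U+b)-\Delta_a(V). \tag{7}$$

**Definition 5:** A triple is *useful* if it is strictly cheaper than each of the three ways of splitting it into a pair and a single. It is *closed* if $U=0$.

**Lemma 6:** A useful triple has the following properties.

1. $a+b\ge1$ and $a,b\le m$.
2. If the minimum in (2) is attained at $(a,0)$, then $1\le a<m$. In particular, this holds when $b=0$.
3. If the triple is not closed then, after possibly exchanging $v$ and $x$, the minimum is attained at $(a,0)$ and $V\le a$.

**Proof:** The corner $(0,0)$ is a splitting, so it is not optimal, and $a+b\ge1$. If $a>m$, then by (3) the pair $(u,v)$ with the single $x$ is cheaper than the triple. The same argument applies to $b$. This proves part 1.

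For part 2, the five loads at the corner $(a,0)$ are
$$m,\quad a,\quad U+b,\quad V,\quad X+a+b.$$
If $a=m$, the pair $(u,v)$ and the single $x$ have loads $a$, $U+b$, $V+m$ and $X+a+b$. By subadditivity they cost no more, contradicting usefulness.

For part 3, let $U\ge1$. Suppose first that $(a,0)$ is optimal and $V\ge a+1$. Then $11\ge W_v\ge3a+2$, so $a\le3$. Also $X+b=W_x-m\le10-a$. By (6), the saving (7) is negative, a contradiction. The corner $(0,b)$ is symmetric.

It remains to exclude the case that $a,b\ge1$ and $(a,b)$ is strictly better than the other three corners. Assume $a\ge b$ and put $d=a-b$. Comparison with $(a,0)$ gives
$$\Delta_b(V)+\Delta_b(a)>\Delta_b(U)+\Delta_b(X+a),$$
so $V>U\ge1$. Comparison with $(0,0)$ gives
$$\Delta_d(X+b)>\Delta_{a+b}(U)+\Delta_d(V+b),$$
so $d\ge1$. From $11\ge W_v\ge2a+2$ we get $a\le4$, and hence $d\le3$. Moreover $X+b\le11-a\le10-d$ and $V+b\ge3$. The last display now implies $\Delta_d(10-d)>\Delta_d(1)+\Delta_d(3)$, contradicting (6). ■

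We absorb the closed triples into their cherries. For neighbours $v$ and $x$, let $g^*(vx)$ be $g(vx)$ plus the largest bonus of a useful closed triple with cherry $\{v,x\}$. If there is no such triple, let $g^*(vx)=g(vx)$. The other triples will be represented by paths of two edges.

**Definition 6:** Distinct taxa $(u,v,x)$ form a *lever* if

- $1\le a<m$ and $V\le a$, and
- no neighbour $z\notin\{v,x\}$ of $u$ satisfies $W_z=m_{zu}+m_{zv}$.

The *value* $\gamma(u,v,x)$ of the lever is $g(vx)$ plus the quantity (7). We call $v$ a *hinge* and $vx$ its *main edge*.

The triple $(u,(v,x))$ saves at least $\gamma(u,v,x)$. Since $V\le a<m$, the taxon $x$ is the unique neighbour of $v$ of largest multiplicity, and $a$ is the largest multiplicity among the other neighbours of $v$. So the hinge determines both its main edge and the number $a$, which we write $a_v$.

**Lemma 7:** The number $\kappa_v=g^*(uv)+g^*(vx)-\gamma(u,v,x)$ is the same for all levers with hinge $v$. It satisfies $\kappa_v=a_v\ln k+O(1)$.

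**Proof:** The estimate follows from (3). Suppose that $(u,v,x)$ and $(u',v,x)$ are different levers. Then $V=a$, and the only neighbours of $v$ are $u$, $u'$ and $x$.

We claim that there is no useful closed triple $(z,(u,v))$. Part 1 of Lemma 6 excludes $z=x$. The second lever condition then shows that $z$ is not a neighbour of $u$. Hence $z$ is a neighbour of $v$, so $z=u'$. But then $m_{zv}=m_{uv}$ and $m_{zu}=0$, contrary to part 2 of Lemma 6.

Thus $g^*(uv)=g(uv)$, and likewise $g^*(u'v)=g(u'v)$. In (7) we have $X+b=W_x-m$ and $U+b=W_u-a$. The terms of $\kappa_v$ that involve $u$ therefore sum to
$$g(uv)+\Delta_a(W_u-a)=h(a)-\Delta_a(W_v-a),$$
which does not depend on $u$. ■

**Definition 7:** Let $G$ be the graph on the taxa in which neighbours are adjacent. A set $F$ of edges of $G$ is *feasible* if

- every degree in $F$ is at most two,
- each vertex of degree two is a hinge whose main edge is in $F$, and
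- two hinges with the same main edge do not both have degree two.

Its value is
$$\operatorname{val}(F)=\sum_{e\in F}g^*(e)-\sum_{v:\ \deg_Fv=2}\kappa_v.$$

**Lemma 8:** From a feasible set of maximum value one can construct an optimal plan in polynomial time.

**Proof:** Take an optimal plan with as many blocks as possible. Its triples are useful and its pairs have positive multiplicity. So each member of a pair or triple has a neighbour in its own block.

Every triple of this plan that is not closed is a lever whose value equals its saving. Lemma 6 gives everything except the second lever condition. A taxon $z$ violating that condition has all its neighbours in $\{u,v\}$, so it is a single. Replacing $z$ and the triple by the pairs $(z,u)$ and $(v,x)$ would save at least $\ln k-O(1)$, which is impossible.

Now take the cherries of the plan, and add the edge $uv$ for each triple that is not closed. This is a feasible set whose value is at least the optimal saving.

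Conversely, let $F$ have maximum value. Let $v$ have degree two, with main edge $vx$ and other edge $uv$. Deleting $uv$ preserves feasibility. If $u$ has degree one, it changes the value by
$$(a_v-m_{uv})\ln k+O(1).$$
If $u$ has degree two, there is a further term $a_u\ln k$. Since $m_{uv}\le a_v$, maximality forces $m_{uv}=a_v$ and $\deg_Fu=1$.

We also have $\deg_Fx=1$. Otherwise $vx$ would be either the main edge of $x$, which feasibility forbids, or its other edge, which the previous paragraph forbids. So every component of $F$ has at most two edges.

A component $u,v,x$ with two edges satisfies the first lever condition. If $z$ violated the second, then $z$ would be isolated in $F$, and replacing $uv$ by $uz$ would gain at least $\ln k-O(1)$. Hence the component is a lever. By Lemma 7 it contributes exactly $\gamma(u,v,x)$ to $\operatorname{val}(F)$. Make it the triple $(u,(v,x))$.

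Make each one-edge component $vx$ a pair. If $g^*(vx)>g(vx)$, attach the taxon $z$ that supplies the bonus. This taxon has at least one neighbour, and all its neighbours lie in $\{v,x\}$. It is therefore isolated in $F$, and no other component claims it. Leave all remaining taxa single.

The resulting plan saves at least $\operatorname{val}(F)$, so it is optimal. ■

The last step uses vertex splitting, a standard device in matching theory [9].

**Lemma 9:** A feasible set of maximum value can be found in polynomial time.

**Proof:** Modify $G$ as follows. If two hinges $v,x$ have the same main edge, delete that edge and call $\{v,x\}$ a pair of *ports*. Split every other hinge into a pair of ports, one receiving its main edge and the other receiving its remaining edges. The port pairs are disjoint.

A feasible set corresponds to a matching in this graph together with a choice of deleted edges to restore. A deleted edge may be restored unless both of its ports are covered.

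For a given matching, the best value is its total $g^*$-weight plus one term $\varphi(D)$ for each port pair, where $D$ is the set of uncovered ports of that pair. For a split hinge $v$ we have $\varphi(\emptyset)=-\kappa_v$, and the other values are zero. For a deleted edge $vx$ we have $\varphi(\emptyset)=0$ and
$$\varphi(\{x\})=\max\{0,g^*(vx)-\kappa_v\},\qquad\varphi(\{v\})=\max\{0,g^*(vx)-\kappa_x\},$$
$$\varphi(\{v,x\})=\max\{0,g^*(vx)\}.$$

Subtract a constant from each $\varphi$ so that $\varphi(\emptyset)=0$. For each port pair $\{y,z\}$ add a vertex $o$ and edges $oy$, $oz$ and $yz$, of weights $\varphi(\{y\})$, $\varphi(\{z\})$ and $\varphi(\{y,z\})$. For each $D\subseteq\{y,z\}$, exactly one matching in this triangle covers precisely the ports in $D$, and its weight is $\varphi(D)$.

We therefore need a maximum weight matching among those that cover all ports. Add a large constant to each edge weight for every port the edge meets, and apply Edmonds' algorithm [6].

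Finally, each original weight is the logarithm of a rational number of polynomial bit length, since $\exp h(d)=k^k/\bigl(d^d(k-d)^{k-d}\bigr)$ for the loads that occur. Unequal matching weights thus differ by at least $2^{-\mathrm{poly}(n,k)}$. Rounding the weights to polynomially many bits yields an exact optimum. ■

We can now state the complete classification.

**Theorem 2:** Fix positive integers $w$ and $c$. AML on $\mathcal S(w,c)$ is NP-hard if $w\ge2$ and $c\ge3$, or if $w\ge12$ and $c\ge2$. Otherwise it is solvable in polynomial time.

**Proof:** If $c=1$ or $w=1$, no two taxa are neighbours; for $w=1$ this uses that the taxa are distinct. By Lemma 2, the star with an all-zero centre is then optimal. For $c=2$ and $w\le11$, apply Lemmas 2, 8 and 9. For $c\ge2$ and $w\ge12$, apply Theorem 1.

For $\mathcal S(2,3)$ we use the instances of [1, 5] with the gap argument of [10]. Given a graph of maximum degree three with $\nu$ vertices and edge set $E$, take the all-zero sequence and the incidence vectors of the edges. Then $k=\nu$. By [5], the optimal parsimony score is $P=|E|+\tau$, where $\tau$ is the size of a minimum vertex cover.

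The optimal AML cost is at most $P\,h(1)$ by subadditivity, and at least $P(\ln k-O(1))$ by Fact 1. It therefore determines $\tau$ within $O(\nu/\ln\nu)$, and Fact 3 applies. ■

The same instances show that MP is hard to approximate within some constant factor on $\mathcal S(2,3)$. Roch [10, Proposition 1] reduces approximating MP to approximating ML by appending all-zero sites, so ML is NP-hard on this class too. With Corollary 1 and Theorems 1 and 2, this gives a precise sense in which AML lies between the other two problems.

**Corollary 2:** Assume P ≠ NP. Among the classes $\mathcal S(w,c)$, those on which MP is NP-hard form a proper subset of those on which AML is NP-hard. These in turn form a proper subset of those on which ML is NP-hard.

## 5 Concluding Remarks and Future Directions

We have found the exact sparsity at which two-state AML becomes hard, and shown that likelihood can be hard on data for which parsimony is easy. Three questions remain.

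1. *Find the threshold for ML on doubleton data.* It is at most 9, and we do not claim that 9 is sharp. Lemma 7 relies on a cancellation that need not occur when histories are summed.

2. *Remove the padding for ML.* Our AML instances have no constant sites, whereas our ML instances have polynomially many.

3. *Treat other substitution models.* Both the algorithm and the hardness proofs given here are for the symmetric two-state model.
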